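# On the Price of Descent in Learning Sparse Functions with Gradient Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient queries on a generic loss, such as the $\ell_1$ loss, learn sparse functions as fast as arbitrary statistical queries. The algorithms that achieve this evaluate gradients at predictors with needlessly high risk. We ask how much of the advantage remains when the learner has to descend. The answer involves a *residual exponent*: the least degree of a polynomial correction that lowers the risk. On the hypercube, we determine the query complexity of learners whose models are never worse than the best constant by more than $\varepsilon=d^{-\beta}$. Its exponent is piecewise linear in $\beta$, and can exceed the leap exponent by any amount. Every smooth loss of positive curvature has such a gap, unless its gradient queries are correlation queries on one fixed transformation of the label. We then show that the residual exponent $k$ governs mean-field two-layer networks with all parameters trained. Near a saddle, the weights on unlearned coordinates start to move at time $\Theta(d^{(k-2)/2})$. For a product of $k$ linear forms and the $\ell_1$ loss, the leap exponent is $2$, yet the plateau lasts $\Theta(d^{(k-2)/2})$.

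## 1 Introduction

A junta is a target that depends on $P$ of the $d\gg P$ input coordinates. With the squared loss, the difficulty of finding these coordinates is described by the leap of the Fourier support [ABM22, ABM23]. Joshi, Misiakiewicz and Srebro [JMS24] extended this description to any loss $\ell$. They introduced *Differentiable Learning Queries* ($\mathsf{DLQ}_\ell$), which return the gradient of the risk at a model of the learner's choice, and proved that their complexity is $\Theta(d^{\mathsf{Leap}})$ for a loss-dependent leap exponent. For "generic" losses, including $\ell_1$, this exponent equals that of unrestricted statistical queries ($\mathsf{SQ}$). They also showed that leap one characterizes learning by mean-field networks in linear time, and conjectured that the same exponent governs SGD on longer time scales.

A generic loss is powerful because the functions $y\mapsto\ell'(u,y)$ span all transformations of the label as the output $u$ varies. Training does not vary $u$ freely, however. It drives the output towards the best value it can currently justify. This suggests the question of this paper:

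> *Does a generic loss still help if gradients are only evaluated at models that a descent method would visit?*

Consider uniform bits $z_i\in\{\pm1\}$, noise $\zeta\sim\mathsf N(0,1)$, an integer $k\ge3$, and the links

$$
y_1=h(z)+\zeta,\qquad y_2=z_{2k+1}+h(z)+\zeta,\qquad h(z)=\prod_{i=1}^k\frac{z_{2i-1}+z_{2i}}2 .\tag{1}
$$

Take the $\ell_1$ loss. The size of $y_1$ is correlated with each pair $z_{2i-1}z_{2i}$, so its leap exponent is $2$. But the best constant is $0$, and the gradient there sees only $\operatorname{sign}(y_1)$, whose correlations all have degree $k$. For $y_2$, the gradient at $0$ does see the pairs, multiplied by $z_{2k+1}$. This signal disappears once the model has fitted $z_{2k+1}$.

To capture these effects, we define the *residual exponent* $\mathsf{Res}(S)$ of a set $S$ of learned coordinates. It is the least degree, in the remaining coordinates, of a correction that improves on the best predictor based on $S$. We prove three results.

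*(a)* We characterize the complexity of gradient queries restricted to models whose risk exceeds that of the best constant by at most $\varepsilon$ (Theorem 5.1). For $\varepsilon=0$ the exponent is $\max\{\mathsf{Leap},\mathsf{Res}(\emptyset)\}$. For $\varepsilon=d^{-\beta}$ we obtain the whole trade-off, up to logarithmic factors.

*(b)* We determine which smooth losses of positive curvature never pay for descent (Theorem 6.2). They are exactly those whose gradient queries are correlation queries ($\mathsf{CSQ}$) on a fixed transformed label.

*(c)* We show that a mean-field two-layer network, started near the best predictor based on $S$, begins to move its weights on the other relevant coordinates at time $\Theta(d^{(\mathsf{Res}(S)-2)/2})$ (Theorem 7.1). All parameters are trained together. The result transfers to online SGD with polynomial width and polynomially small steps (Theorem 7.3). Thus the $\mathsf{DLQ}_\ell$-leap does not describe the mean-field regime beyond linear time.

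| Learner | General junta | $y_1$ with the $\ell_1$ loss |
|---|---|---|
| Arbitrary gradient queries [JMS24] | cost $d^{\mathsf{Leap}}$ | $d^2$ |
| Excess risk at most $d^{-\beta}$ | cost $d^{\kappa(\beta)}$, up to logarithms | $d^{\min\{k,\,2+\beta\}}$ |
| No excess risk | cost $d^{\max\{\mathsf{Leap},\mathsf{Res}(\emptyset)\}}$ | $d^k$ |
| Mean-field network at the saddle $S$ | time $d^{(\mathsf{Res}(S)-2)/2}$ | $d^{(k-2)/2}$ |

*Table 1: Summary of the results. Excess risk is measured against the best constant, and $\kappa$ is defined in (4).*

The closest earlier work besides [JMS24] is [ZWFL25]. It uses $\ell'(0,y)$ as a label transformation in layer-wise training, assumes that this transformation has non-degenerate second-order correlations, and notes that this can fail for a fixed loss. Optimizing over all transformations gives the generative exponent of [DPLB24]. That networks fit the best constant first is well documented [BMZ23, RBSS24]. The time scale $d^{(k-2)/2}$ comes from [BGJ21], and saddle-to-saddle dynamics for the squared loss are studied in [ABM23, BBP23]. The new difficulty in (c) is that low-degree signals are present at outputs arbitrarily close to the equilibrium. We must show that neither the initial transient nor the interactions between neurons exploit them, over polynomially long times.

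## 2 Setting

**Junta problems.** The input $x$ is uniform on $\{\pm1\}^d$. An unknown injection $s:[P]\to[d]$ selects $z=(x_{s(1)},\dots,x_{s(P)})$, and $y$ is drawn from a known link $\mu_{y\mid z}$. A learner succeeds if it outputs $s([P])$ for every $s$. The link is fixed and $d$ is large. The letters $c,C$ denote positive constants independent of $d$, which may change from line to line. We write $\chi_U(z)=\prod_{i\in U}z_i$, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the inner product and norm of $L^2$ of the uniform measure.

**Losses.** The loss $\ell(u,y)$ has a real first argument and derivative $\ell'$ in that argument. Let $L_z(u)=\mathbb E[\ell(u,y)\mid z]$. We make the following assumption throughout.

**Assumption 2.1.** Each $L_z$ is $C^3$, has $L_z''>0$, and attains its minimum. Moreover $L_z'(u)=\mathbb E[\ell'(u,y)\mid z]$ and $\mathbb E[\ell'(u,y)^2]<\infty$ for all $u$.

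Only the conditional risk has to be smooth, so the $\ell_1$ loss with additive Gaussian noise is allowed. For $f:\{\pm1\}^P\to\mathbb R$, the risk and its gradient, the *residual*, are

$$
\mathcal R(f)=\mathbb E\,L_z(f(z)),\qquad r(f)(z)=L_z'(f(z)).
$$

For $f$ defined on $\{\pm1\}^d$ we write $\mathcal R_s(f)$ for its risk under the injection $s$. The best constant predictor is $u_*$, and its risk is $\mathcal R_\emptyset$.

## 3 Descent Queries

A $\mathsf{DLQ}_\ell$ query is specified by a model $f:\{\pm1\}^d\to\mathbb R$, a direction $g:\{\pm1\}^d\to\mathbb R$ and a tolerance $\tau\in(0,1]$. With $\phi(y,x)=g(x)\ell'(f(x),y)$, the response is any number within $\tau\|\phi\|_{L^2(\mathcal D_0)}$ of $\mathbb E\phi$. Here $\mathcal D_0$ is the product of the marginals of $x$ and $y$. Algorithms are deterministic and adaptive.

The *cost* of an algorithm is the worst-case value of $\sum_t\tau_t^{-2}$ over its queries. For $q$ queries of equal tolerance, this is the quantity $q/\tau^2$ of [JMS24].

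**Definition 1.** An algorithm is *$\varepsilon$-descending* if, for every $s$ and all valid responses, each model $f$ that it queries satisfies $\mathcal R_s(f)\le\mathcal R_\emptyset+\varepsilon$.

This is a weak requirement. The models and directions are arbitrary, and the risk need not be monotone. Any method that starts at $u_*$ and never raises the risk meets it with $\varepsilon=0$. Starting at $u_*$ needs no knowledge of $s$, and is standard in gradient boosting [Fri01]. Similar constraints against a baseline appear in conservative bandits [WSLS16].

## 4 Leap and Residual Exponents

Let $\lambda_U(u)=\mathbb E[\ell'(u,y)\chi_U(z)]$, so that $L_z'(u)=\sum_U\lambda_U(u)\chi_U(z)$. The detectable sets of [JMS24], and those detectable at the best constant, are

$$
\mathcal C=\{U\neq\emptyset:\lambda_U\not\equiv0\},\qquad \mathcal C^\circ=\{U\ne\emptyset:\lambda_U(u_*)\ne0\}.
$$

For $S\subsetneq[P]$, put

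$$
\mathsf{Step}(S)=\min\{|U\setminus S|:U\in\mathcal C,\ U\not\subseteq S\},\qquad \mathsf{Leap}=\max_{S\subsetneq[P]}\mathsf{Step}(S).
$$

Let $S_j$ be the set obtained from $\emptyset$ by repeatedly adding members of $\mathcal C$ that bring at most $j$ new coordinates. Then $S_0=\emptyset$, and $\mathsf{Leap}$ is the least $j$ with $S_j=[P]$. This is the $\mathsf{DLQ}_\ell$-leap exponent of [JMS24].

Given $S$, let $V_j=\operatorname{span}\{\chi_U:|U\setminus S|=j\}$, with orthogonal projection $\Pi_j$. Thus $V_0$ consists of the functions of $z_S$. Let $f_S$ minimize $\mathcal R$ over $V_0$, and let $\mathcal R_S=\mathcal R(f_S)$.

**Definition 2.** The *residual exponent* of $S$ is $\mathsf{Res}(S)=\min\{j\ge1:\Pi_j\,r(f_S)\ne0\}$.

By convexity, $\mathsf{Res}(S)$ is the least $j$ for which some function in $V_0\oplus\dots\oplus V_j$ has risk below $\mathcal R_S$. In particular, $\mathsf{Res}(\emptyset)$ is the least degree of a polynomial that beats every constant.

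For $g\in V_0$ we have $r(g)=\sum_{w\in\{\pm1\}^S}\mathbb 1[z_S=w]\,L_z'(g(w))$, and multiplication by a function of $z_S$ preserves each $V_j$. Therefore

$$
\Pi_j\,r(g)=0\qquad\text{for all }g\in V_0\text{ and }1\le j<\mathsf{Step}(S).\tag{2}
$$

It follows that $\mathsf{Res}(S)\ge\mathsf{Step}(S)$.

## 5 Main Result: Characterizing the Price of Descent

Define

$$
k_j=\min_{U\in\mathcal C^\circ}|U\setminus S_j|,\qquad\text{so that } k_0=\mathsf{Res}(\emptyset),\tag{3}
$$

$$
\kappa(\beta)=\max\Big\{\mathsf{Leap},\ \min\big\{k_0,\ \min_{j\ge1}\max\{j+\beta,\,k_j\}\big\}\Big\}.\tag{4}
$$

**Theorem 5.1.** *Suppose that $\mathsf{Leap}$ and $\mathsf{Res}(\emptyset)$ are finite.*

**No excess risk.** *The least cost of a successful $0$-descending algorithm is $\Theta(d^{\max\{\mathsf{Leap},\mathsf{Res}(\emptyset)\}})$.*

**Small excess risk.** *For fixed $\beta\ge0$, the least cost of a successful $d^{-\beta}$-descending algorithm lies between $c\,d^{\kappa(\beta)}/\log^Pd$ and $C\,d^{\kappa(\beta)}$.*

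The proof is in Appendix A. The formula describes three stages. First, the learner can afford a bad output on an $\varepsilon$-fraction of inputs, so it can find $S_j$ at cost $d^{j}/\varepsilon$. Next, it completes a set of $\mathcal C^\circ$ at cost $d^{k_j}$, which lowers the risk by a constant. Finally, it spends this gain on further exploration and finishes at cost $d^{\mathsf{Leap}}$. The lower bound shows that no choice of models does better.

The last stage needs a learner that deliberately gives back risk. Networks trained by gradient flow do not, and Section 7 shows that they meet a residual exponent at later saddles too.

## 6 Relationship Between the Leap and Residual Exponents

A gap between the two exponents requires no tuning of the link to the loss. Symmetry is enough.

**Proposition 6.1.** *Let $k\ge2$.*

*(a) Let $y=h(z)+\zeta$ with independent symmetric noise, and let $\ell(u,y)=\psi(u-y)$ with $\psi$ even. Then $\mathsf{Res}(\emptyset)=k$. If $\psi$ is Lipschitz, then $\mathsf{Step}(\emptyset)=\mathsf{Leap}=2$ and $\kappa(\beta)=\min\{k,2+\beta\}$.*

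*(b) For $y_2$ in (1), the $\ell_1$ loss and $S=\{2k+1\}$, each set $S\cup\{2i-1,2i\}$ belongs to $\mathcal C^\circ$, and $\mathsf{Step}(S)=2$. Nevertheless $\mathsf{Res}(S)=k$.*

Part (b) shows that the residual exponents cannot be read off the single transformed label $\ell'(u_*,y)$. The next result identifies the losses for which no gap occurs.

**Theorem 6.2.** *Suppose that each $\ell(\cdot,y)$ is $C^3$, has positive second derivative and has a minimizer, and that these minimizers are not all equal. Then exactly one of the following holds.*

*(a) $\ell'(u,y)=A(u)+B(u)T(y)$ for some functions $A,B,T$. In this case, for every link, $\mathcal C$ is the set of $U\neq\emptyset$ with $\mathbb E[T(y)\chi_U(z)]\ne0$, and $\mathsf{Res}(S)=\mathsf{Step}(S)$ for every $S$.*

*(b) For every $k\ge3$ and $j\in\{1,2\}$, some link with finitely many labels has $\mathsf{Step}(\emptyset)=\mathsf{Leap}=j$ and $\mathsf{Res}(\emptyset)=k$.*

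Case (a) includes the squared loss and the other Bregman losses, and there $\mathsf{DLQ}_\ell$ has the power of $\mathsf{CSQ}$ on $T(y)$. Any loss in this class that sees more than one transformation of the label can therefore pay an arbitrarily large price for descent. Both results are proved in Appendix B.

## 7 Gradient Descent on Neural Networks

We now take $s(i)=i$ without loss of generality. For $\theta=(a,b,w)\in\mathbb R^{d+2}$, let $\sigma_*(x;\theta)=a\,\sigma(\langle w,x\rangle+b)$. The network $f_\Theta(x)=\mathsf c+\frac1M\sum_{i\le M}\sigma_*(x;\theta_i)$ is trained on fresh samples by

$$
\theta_i^{n+1}=\theta_i^n-\eta\,\ell'(f_{\Theta^n}(x_n),y_n)\nabla\sigma_*(x_n;\theta_i^n),\qquad
\mathsf c^{n+1}=\mathsf c^n-\eta\gamma\,\ell'(f_{\Theta^n}(x_n),y_n).\tag{SGD}
$$

Here $\gamma\ge1$ is a constant. The choice $\gamma=1$ gives the unregularized dynamics of [JMS24]. In the mean-field limit, $f^t=\mathsf c^t+\int\sigma_*(\cdot\,;\theta^t)\,\rho_0(\mathrm d\theta^0)$ and

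$$
\dot\theta^t=-\mathbb E\big[\ell'(f^t(x),y)\nabla\sigma_*(x;\theta^t)\big],\qquad \dot{\mathsf c}^t=-\gamma\,\mathbb E\big[\ell'(f^t(x),y)\big].\tag{MF}
$$

Time $t$ corresponds to $t/\eta$ steps. We keep $d$ finite, since the time scales of interest diverge with $d$.

Fix $S\subsetneq[P]$ with $k=\mathsf{Res}(S)<\infty$, and let $v=(w_i)_{i\in[P]\setminus S}$. The case $S=\emptyset$ is ordinary random initialization. A nonempty $S$ describes a network that has already learned those coordinates. For constants $B,\lambda>0$, we assume the following.

- **A1.** The activation $\sigma$ is smooth. It and each of its derivatives are bounded.
- **A2.** Under $\rho_0$, the vector $(a,b,w_S)$ has a law $\pi$ supported in the ball of radius $B$. Independently, the variables $\sqrt d\,w_i$, $i\notin S$, are i.i.d. from a fixed bounded symmetric law of variance $\varsigma^2>0$.
- **A3.** Let $\sigma_\varsigma(t)=\mathbb E\,\sigma(t+\varsigma G)$ with $G\sim\mathsf N(0,1)$. For $1\le j\le k$ and all $g\in V_0$,
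$$\int a^2\,\big\langle g,\ \sigma_\varsigma^{(j)}(b+\langle w_S,z_S\rangle)\big\rangle^2\,\mathrm d\pi\ \ge\ \lambda\|g\|^2 .$$

Condition A3 holds for some $\lambda$ whenever $\sigma$ is non-constant and the support of $\pi$ has nonempty interior. Indeed, $\sigma_\varsigma$ is then analytic and not a polynomial. If the integral vanished, the inner product would vanish for all $(b,w_S)$, and differentiating at $w_S=0$ would give $g=0$.

**Length of the plateau.** Put $\Gamma=\gamma$ if $S=\emptyset$, and $\Gamma=1$ otherwise.

**Theorem 7.1.** *Assume A1–A3 and $\mathsf{Step}(S)\ge2$. There are constants $\delta,\delta_1,c,C>0$, independent of $\gamma$ and $\mathsf c^0$ and depending on $\pi$ only through $B$ and $\lambda$, such that the following holds for large $d$. Suppose that $\|f^0-f_S\|\le\min\{B,\delta\Gamma\}$. Let $T_*$ be the first time at which $\sup_{\theta^0\in\operatorname{supp}\rho_0}|v^t-v^0|=\delta_1/\sqrt d$. Then*

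$$
c\,d^{(k-2)/2}\le T_*\le C\,d^{(k-2)/2},\qquad\text{and}\qquad \mathcal R(f^t)\ge\mathcal R_S-C\,d^{-k/2}\quad\text{for all }t\le T_* .
$$

The initial output may be at a constant distance from equilibrium, so the network can be exposed to a constant-size signal of degree $\mathsf{Step}(S)$. For $S=\emptyset$, any initial bias is covered once $\gamma$ is a large enough constant. The condition $\mathsf{Step}(S)\ge2$ excludes the leap-one steps, whose learning is studied in [JMS24].

The proof, in Appendix C, separates the residual by degree. We show that its components of degree below $k$ relax while moving each weight by only a small fraction of its initial size.

The upper bound in Theorem 7.1 concerns the first movement of the weights. In our main example, the risk also drops on this time scale.

**Proposition 7.2.** *Take the link and loss of Proposition 6.1(a), with $k\ge3$ and $S=\emptyset$. Assume A1–A3, that $\pi$ is invariant under $a\mapsto-a$, and that $\mathsf c^0=0$. Then $\mathcal R(f^t)\le\mathcal R_\emptyset-c$ for all $t\ge C\,d^{(k-2)/2}$.*

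**Finite width and sampling noise.** The plateau is not an artifact of the limit.

**Theorem 7.3.** *In the setting of Theorem 7.1, fix $\gamma$ and suppose that $\sup_y|\ell'(u,y)|$ is bounded on bounded sets of $u$. Let $d^{5k+10}\le M\le e^d$ and $\eta\le d^{-5k-10}$, and draw the neurons i.i.d. from $\rho_0$. For large $d$, the following holds with probability at least $1-e^{-d}$ for all $n\le T_*/\eta$. Every neuron of* (SGD) *is within $d^{-k-2}$ of the trajectory of* (MF) *with the same initial value, and*

$$
\mathcal R_s(f_{\Theta^n})\ge\mathcal R_S-C\,d^{-k/2}.
$$

These two results are proved in Appendix D. For leap exponent $2$, the picture conjectured in [JMS24, Section 7] has $\Theta(d\log d)$ steps. At step size of order $1/d$, this is a flow time of order $\log d$. For $y_1$ and the $\ell_1$ loss, the plateau instead lasts for a flow time of at least $c\,d^{(k-2)/2}$, for an open interval of initial biases. The same bound holds for the squared loss.

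## 8 Conclusion and Outlook

The extra power of a generic loss comes from gradients at suboptimal outputs. We determined how much excess risk an arbitrary learner must accept to use that power. We also showed that a mean-field network near a saddle does not use it, and follows the residual exponent instead.

**Scope of the dynamical results.** Theorem 7.1 treats one saddle at a time, from bounded initial weights. We do not prove that a single run meets its hypotheses at successive saddles. For general links, we do not bound the time of a constant drop in risk from above. Theorem 7.3 concerns wide networks with small steps. It does not exclude that other schedules attain the $\mathsf{DLQ}_\ell$-leap: a frozen output bias, or the noise of large steps, could keep the output away from equilibrium.

**Other input spaces.** Both definitions make sense for general product measures and, with subspaces in place of coordinate sets, for multi-index models. Our proofs use the hypercube, and we leave these extensions open.

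## References

[ABM22] E. Abbe, E. Boix-Adserà, T. Misiakiewicz. The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. COLT 2022.

[ABM23] E. Abbe, E. Boix-Adserà, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT 2023.

[BBP23] A. Bietti, J. Bruna, L. Pillaud-Vivien. On learning Gaussian multi-index models with gradient flow. arXiv:2310.19793.

[BGJ21] G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.

[BMZ23] R. Berthier, A. Montanari, K. Zhou. Learning time-scales in two-layers neural networks. arXiv:2303.00055.

[COB19] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS 2019.

[DPLB24] A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. COLT 2024.

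[Fri01] J. Friedman. Greedy function approximation: a gradient boosting machine. Annals of Statistics, 2001.

[GWB25] M. Glasgow, D. Wu, J. Bruna. Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. arXiv:2504.13110.

[JMS24] N. Joshi, T. Misiakiewicz, N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[RBSS24] J. Rubruck, J. Bauer, A. Saxe, C. Summerfield. Early learning of the optimal constant solution in neural networks and humans. arXiv:2406.17467.

[WSLS16] Y. Wu, R. Shariff, T. Lattimore, C. Szepesvári. Conservative bandits. ICML 2016.

[ZWFL25] B. Zhang, Z. Wang, H. Fu, J. D. Lee. Neural networks learn generic multi-index models near information-theoretic limit. arXiv:2511.15120.

## Appendix A: Proof of Theorem 5.1

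### A.1 Lower bounds

We use the second-moment adversary of [JMS24]. The additional step is to show that low risk forces the model to be nearly constant, which weakens every signal outside $\mathcal C^\circ$.

Fix $S\subsetneq[P]$, and draw $s$ uniformly among the injections that are the identity on $S$. The set $s(U)$ is uniform over at least $c\,d^{|U\setminus S|}$ sets. Hence, for every $F:\{\pm1\}^d\to\mathbb R$,

$$
\mathbb E_s\,\widehat F(s(U))^2\le C\,d^{-|U\setminus S|}\sum_{|A|\le P}\widehat F(A)^2 .\tag{5}
$$

Let $n=\min_{U\in\mathcal C^\circ}|U\setminus S|$ and $\varepsilon'=\varepsilon+d^{-n}$, where $0\le\varepsilon\le1$.

**Lemma A.1.** *If $\mathcal R_s(f)\le\mathcal R_\emptyset+\varepsilon$ for at least half of these $s$, then $\mathbb E\min\{1,(f-u_*)^2\}\le C\varepsilon'$.*

*Proof.* Choose $D\ge1$ such that $[u_*-D,u_*+D]$ contains the minimizer of every $L_z$. Let $\bar f$ be $f-u_*$ clipped to $[-D,D]$. Clipping does not increase $L_z$, and $L_z''\ge2c$ on this interval. Since $\lambda_\emptyset(u_*)=0$,

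$$
\mathcal R_s(f)-\mathcal R_\emptyset\ \ge\ c\|\bar f\|^2+\sum_{U\in\mathcal C^\circ}\lambda_U(u_*)\,\widehat{\bar f}(s(U)).
$$

By (5) and Markov's inequality, the sum is at most $Cd^{-n/2}\|\bar f\|$ in absolute value for more than half of the $s$. One of these also satisfies the hypothesis. Thus $c\|\bar f\|^2\le\varepsilon+Cd^{-n/2}\|\bar f\|$, which gives $\|\bar f\|^2\le C\varepsilon'$. ∎

**One query.** Let $N(u)=\mathbb E[\ell'(u,y)^2]^{1/2}$, so that $N\ge|\lambda_U|$ for every $U$. Taking $U=\emptyset$ shows that $N(u)>0$ for $u\ne u_*$. Taking $U\in\mathcal C^\circ$ shows that $N\ge c$ near $u_*$.

For a query $(f,g)$, set $G=g\,N(f)$ and $h_U=\lambda_U(f)/N(f)$. Then $\|G\|=\|\phi\|_{L^2(\mathcal D_0)}$ and $|h_U|\le1$. For $U\in\mathcal C\setminus\mathcal C^\circ$, the function $\lambda_U$ is $C^1$ and vanishes at $u_*$, so

$$
|h_U|\le C\min\{1,|f-u_*|\}.\tag{6}
$$

The true value of the query is $\sum_{U\subseteq[P]}\widehat{Gh_U}(s(U))$. Call the sum over $U\subseteq S$ the *null answer*. It does not depend on $s$, and it differs from the true value by

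$$
\Delta_s=\sum_{U\in\mathcal C,\ U\not\subseteq S}\widehat{Gh_U}(s(U)).
$$

By (5) and Parseval's identity, every query satisfies

$$
\mathbb E_s\Delta_s^2\le C\,d^{-\mathsf{Step}(S)}\|G\|^2 .\tag{7}
$$

Now let $f$ satisfy the hypothesis of Lemma A.1, and let $U\in\mathcal C\setminus\mathcal C^\circ$. By (6), $\|h_U\|^2\le C\varepsilon'$. We use hypercontractivity [OD14, Chapter 9]: for $1<p\le2$ and every $F$, $\sum_A(p-1)^{|A|}\widehat F(A)^2\le\|F\|_p^2$. Take $p=1+1/\log d$ and $1/q=1/p-1/2$, so that $q\ge2$. Hölder's inequality and $|h_U|\le1$ give

$$
\sum_{|A|\le P}\widehat{Gh_U}(A)^2\le(\log d)^P\|G\|^2\|h_U\|_q^2\le(\log d)^P\|G\|^2(C\varepsilon')^{2/p-1}\le C\varepsilon'(\log d)^P\|G\|^2 .
$$

The last step uses $d^{-P}\le\varepsilon'\le2$. For $U\in\mathcal C^\circ$ we use Parseval's identity as before. By (5),

$$
\mathbb E_s\Delta_s^2\le C\Big[d^{-n}+d^{-\mathsf{Step}(S)}\,\varepsilon'\log^Pd\Big]\|G\|^2 .\tag{8}
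$$

**The adversary.** Let $\varrho$ be the smaller of the coefficients of $\|G\|^2$ in (7) and (8). Suppose that an $\varepsilon$-descending algorithm has cost at most $1/(2\varrho)$, and give it the null answers. We claim that at least half of the $s$ remain consistent with all answers.

Suppose this holds before query $t$. The transcript is then valid, so $\sum_{i\le t}\tau_i^{-2}\le1/(2\varrho)$. The model of query $t$ obeys the risk constraint for every consistent $s$, so Lemma A.1 applies to it. By Markov's inequality, answer $t$ is invalid for at most a fraction $\varrho\tau_t^{-2}$ of all $s$. Summing over the first $t$ queries proves the claim.

Any given support arises from an $O(1/d)$ fraction of the $s$. The algorithm therefore fails for some consistent $s$, and every successful algorithm costs more than $1/(2\varrho)$.

**Choice of $S$.** Taking $S$ with $\mathsf{Step}(S)=\mathsf{Leap}$ in (7) gives the bound $c\,d^{\mathsf{Leap}}$. For $\varepsilon=0$, taking $S=\emptyset$ in (8) gives $c\,d^{k_0}$.

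For $\varepsilon=d^{-\beta}$, let $\kappa'\ge1$ be the second entry of the outer maximum in (4). Let $j\ge0$ be the least integer with $j+1+\beta\ge\kappa'$. Then $k_j\ge\kappa'$: this is immediate for $j=0$, and follows from $j+\beta<\kappa'$ for $j\ge1$. In particular $S_j\ne[P]$. With $S=S_j$ we have $n=k_j$ and $\mathsf{Step}(S)\ge j+1$, so (8) gives $\varrho\le C\,d^{-\kappa'}\log^Pd$.

### A.2 Upper bounds

Choose a finite set $\mathcal U\ni u_*$ such that each $U\in\mathcal C$ has $\lambda_U(u)\ne0$ for some $u\in\mathcal U$.

**Testing on a rare event.** Let $p=2^{-m}$ with $m=O(\log d)$. Take disjoint blocks $I_1,\dots,I_m\subseteq[d]$ of size $2P+1$, and let $E=\{\chi_{I_1}(x)=\dots=\chi_{I_m}(x)=1\}$. All non-constant characters in $\mathbb 1_E$ have degree above $2P$. So $E$ has probability $p$ and is independent of any $2P$ coordinates.

Let $f_{\rm b}$ be a base model that depends only on relevant coordinates. To test a nonempty $A\subseteq[d]$ with $|A|\le P$ at $u\in\mathcal U$, we query

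$$
f=u\,\mathbb 1_E+f_{\rm b}\,\mathbb 1_{E^c},\qquad g=\mathbb 1_E\,\chi_A .
$$

The risk of $f$ is at most $\mathcal R_s(f_{\rm b})+Cp$. The query has norm $\sqrt p\,N(u)$. Its value is $p\lambda_U(u)$ if $A=s(U)$, and $0$ if $A\not\subseteq s([P])$. Tolerance $c\sqrt p$ therefore determines whether the value is zero, and otherwise its sign.

A *$j$-sweep* starts with no known coordinates. It tests, at every $u\in\mathcal U$, all such $A$ with at most $j$ unknown coordinates, and adds the sets with a nonzero value. After $P$ rounds it has found $s(S_j)$, at cost $O(d^j/p)$.

**The algorithm.** Choose $j\ge0$, with $j=0$ if $\varepsilon=0$.

1. If $j\ge1$, run a $j$-sweep with $f_{\rm b}=u_*$ and $p$ a small constant multiple of $\varepsilon$. This costs $O(d^{j+\beta})$.
2. At the model $u_*$, query $g=\chi_A$ with constant tolerance, for all $A$ of size at most $P$ with at most $k_j$ unknown coordinates. This costs $O(d^{k_j})$. It finds some $A=s(U)$ with $U\in\mathcal C^\circ$, together with the sign of $\lambda_U(u_*)$.
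3. For a small constant $t>0$, the model $f_{\rm b}=u_*-t\operatorname{sign}(\lambda_U(u_*))\chi_A$ has risk at most $\mathcal R_\emptyset-c$. Run a $\mathsf{Leap}$-sweep with this base and a small constant $p$. This recovers the support at cost $O(d^{\mathsf{Leap}})$.

Every model queried obeys the risk constraint. Optimizing over $j$ completes the proof. ∎

## Appendix B: Proofs of the Results in Section 6

**Proposition 6.1.** Let $\Lambda(t)=\mathbb E\,\psi(t-\zeta)$. Its derivative is odd and strictly increasing. Since $h\in\{0,\pm1\}$,

$$
\Lambda'(u-h)=\Lambda'(u)-\tfrac12\big[\Lambda'(u+1)-\Lambda'(u-1)\big]\,h+\tfrac12D(u)\,h^2,\tag{9}
$$

where $D(u)=\Lambda'(u+1)-2\Lambda'(u)+\Lambda'(u-1)$ is odd. The function $h$ is homogeneous of degree $k$. The Fourier support of $h^2=2^{-k}\prod_i(1+z_{2i-1}z_{2i})$ consists of all unions of the pairs $\{2i-1,2i\}$.

For (a), symmetry gives $u_*=0$. So $r(u_*)=-\Lambda'(1)h$ and $\mathsf{Res}(\emptyset)=k$. If $\psi$ is Lipschitz, then $\Lambda'$ is bounded. A bounded, strictly increasing function is not affine on $\mathbb Z$, so $D\not\equiv0$. Hence $\mathcal C$ contains all the pairs and no singleton. This gives $S_1=\emptyset$ and $S_2=[P]$, and the claims follow.

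For (b), $\Lambda'=2\Phi-1$, where $\Phi$ is the normal distribution function. It is strictly concave on $[0,\infty)$, so $D(1)\neq0$. Again $u_*=0$, and (9) applies with $u-z_{2k+1}$ in place of $u$. This shows that no $U\in\mathcal C$ has $|U\setminus S|=1$. At $u=0$ the last term is $-\frac12D(1)z_{2k+1}h^2$, and the coefficient of $h$ does not depend on $z_{2k+1}$. So the stated sets lie in $\mathcal C^\circ$. Finally, symmetry gives $f_S=z_{2k+1}$, so $r(f_S)=-\Lambda'(1)h$. ∎

**Theorem 6.2.** Suppose that $\ell'=A+BT$. The functions $A$ and $B$ have no common zero, since such a point would minimize every $\ell(\cdot,y)$. In particular $B\not\equiv0$. For $U\ne\emptyset$ we have $\lambda_U(u)=B(u)\,\mathbb E[T(y)\chi_U(z)]$, which identifies $\mathcal C$.

Let $t(z)=\mathbb E[T(y)\mid z]$, so that $r(f_S)=A(f_S)+B(f_S)\,t$. Optimality gives $\mathbb E[r(f_S)\mid z_S]=0$. If $B(f_S)$ vanished at some point, then so would $A(f_S)$, which is impossible. For $j\ge1$, the function $\Pi_jr(f_S)=B(f_S)\,\Pi_jt$ therefore vanishes exactly when $\Pi_jt$ does. This gives $\mathsf{Res}(S)=\mathsf{Step}(S)$.

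Otherwise, the span of $1$ and the functions $\ell'(u,\cdot)$ has dimension at least $3$. Choose a finite label set $\mathcal Y_0$ on which this remains true, and which contains two labels with different minimizers. Give $\mathcal Y_0$ the uniform law, with best constant $u_*$. The function $T_1=\ell'(u_*,\cdot)$ is nonzero and has mean zero. Pick a nonzero $T_2$ in the restricted span that is orthogonal to $1$ and $T_1$. With $P=k$ and small $\delta>0$, define

$$
\mathbb P(y\mid z)=\frac1{|\mathcal Y_0|}\Big(1+\delta\,T_1(y)\chi_{[k]}(z)+\delta\,T_2(y)\sum_{|U|=j}\chi_U(z)\Big).
$$

The marginal of $y$ is uniform, and $\lambda_{[k]}(u_*)=\delta\,\mathbb E T_1^2\ne0$. For $|U|=j$, the function $\lambda_U(u)=\delta\,\mathbb E[T_2(y)\ell'(u,y)]$ vanishes at $u_*$ but not identically. All other $\lambda_U$ with $U\neq\emptyset$ are zero. This proves (b). ∎

## Appendix C: Proof of Theorem 7.1

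### C.1 Preliminaries

Put $\alpha=d^{-1/2}$, and write $\theta=(v,\xi)$, where $\xi$ collects all the other parameters of a neuron.

The vector field in (MF) is locally Lipschitz. The risk decreases along the flow, so $f^t$ is bounded and $a^t$ grows at most linearly. The solution is therefore unique and global. Flipping the sign of an irrelevant coordinate preserves the flow and $\rho_0$. As observed in [ABM22], it follows that $f^t$ is a function of $z$ alone. Symmetry of $\rho_0$ also gives $f^0\in V_0$.

The set $\{f:\mathcal R(f)\le\max_{\|g-f_S\|\le B}\mathcal R(g)\}$ is compact and contains the trajectory. Fix a ball containing its unit neighborhood. On this ball $\mathcal R$ is strongly convex, and $r$ and its first two derivatives are bounded. Every function at which we evaluate $r$ lies in this ball.

We drop the time index, and write $r=r(f)$, $f_j=\Pi_jf$ and $r_j=\Pi_jr$. Define

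$$
\omega_0=\alpha,\qquad\omega_j=\alpha^{j-1}\ \ (j\ge1),\qquad Z=\sum_{j\ge0}\omega_j\|r_j\| .
$$

Let $\bar T$ be the first time at which $\sup|v-v^0|=\delta_1\alpha$ or $\sup|\xi-\xi^0|=\delta_1$, with suprema over neurons. We work on $[0,\bar T]$. We will choose $\delta_1$ small, then $\delta$ small compared with $\delta_1$, and then $d$ large. Until the last paragraph of this appendix, the constants $c,C$ do not depend on $\delta$ or $\delta_1$.

### C.2 The kernel, degree by degree

As in lazy training [COB19], we compare the tangent kernel with its initial value. Here the comparison is made on a separate scale for each degree.

**A single neuron.** Let $Q_U(\theta)=\langle\chi_U,\sigma_*(\cdot\,;\theta)\rangle$ and $j=|U\setminus S|$. For a uniform sign $x_i$ and for $\tilde x_i$ uniform on $[-1,1]$, we have $\mathbb E[x_iF(t+w_ix_i)]=w_i\,\mathbb EF'(t+w_i\tilde x_i)$. Applying this to each $i\in U\setminus S$ gives

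$$
Q_U(\theta)=\Psi_U(\theta)\prod_{i\in U\setminus S}v_i,\qquad\Psi_U(\theta)=a\,\mathbb E\big[\chi_{U\cap S}(\tilde x)\,\sigma^{(j)}(b+\langle w,\tilde x\rangle)\big].\tag{10}
$$

Here $\tilde x$ is $x$ with the coordinates in $U\setminus S$ replaced by independent uniform variables.

We have $\mathbb E\langle e,\tilde x\rangle^2\le|e|^2$ for every vector $e$. Thus $\Psi_U$, its gradient, and the operator norm of its Hessian are bounded uniformly in $d$ when $|a|\le B+1$. Also, $\Psi_U$ is even in each $v_i$, so $|\nabla_v\Psi_U|\le C|v|$. Since $|v|\le C\alpha$ on $[0,\bar T]$, the product rule gives

$$
|Q_U|+|\nabla_\xi Q_U|\le C\alpha^j,\qquad|\nabla_vQ_U|\le C\omega_j,\qquad\|\nabla^2Q_U\|\le C\omega_j/\alpha,\tag{11}
$$

$$
|\nabla Q_U(\theta)-\nabla Q_U(\theta^0)|\le C\delta_1\,\alpha^{\max\{j-1,0\}} .\tag{12}
$$

Because $\dot\theta=-\sum_U\widehat r(U)\nabla Q_U(\theta)$, we obtain

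$$
|\dot v|\le CZ,\qquad|\dot\xi|\le C(\|r_0\|+\alpha Z),\qquad\|f_j\|\le C\alpha^j\quad(j\ge1).\tag{13}
$$

**The kernel.** We have $\dot f=-Kr$, where

$$
\langle\chi_U,K\chi_{U'}\rangle=\int\langle\nabla Q_U,\nabla Q_{U'}\rangle\,\mathrm d\rho_0+\gamma\,\mathbb 1[U=U'=\emptyset].
$$

Flipping $v_i$ changes the sign of the integrand when $i\in U\triangle U'$. So at time $0$ this entry vanishes unless $U\setminus S=U'\setminus S$.

To bound the remaining blocks from below, take $g\in V_0$ and $A\subseteq[P]\setminus S$ with $1\le|A|=j\le k$. Fix $i\in A$. At time $0$, the argument for (10) gives

$$
\partial_{v_i}\langle g\chi_A,\sigma_*\rangle=a\prod_{l\in A\setminus\{i\}}v_l\cdot\Big(\big\langle g,\sigma_\varsigma^{(j)}(b+\langle w_S,z_S\rangle)\big\rangle+o(1)\|g\|\Big).
$$

The term $o(1)$ is bounded, and tends to $0$ in $\rho_0$-probability. This is the central limit theorem, since $\sum_{l\notin S}w_l^2\to\varsigma^2$ and $\max_{l\notin S}|w_l|\to0$. By A2 and A3, the mean square of this derivative is at least $c\,\omega_j^2\|g\|^2$. For $A=\emptyset$, the derivative in $b$ and the case $j=1$ of A3 give the bound $c\|g\|^2$.

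Let $K_{jl}=\Pi_jK\Pi_l$. Combining these facts with (11) and (12), for small $\delta_1$ we have on $[0,\bar T]$

$$
\begin{gathered}
K_{00}\succeq c\,\Gamma,\qquad K_{jj}\succeq c\,\omega_j^2\quad(1\le j\le k),\\
\|K_{jl}\|\le C\omega_j\omega_l\quad((j,l)\ne(0,0)),\qquad\|K_{jl}\|\le C\delta_1\omega_j\omega_l\quad(j,l\ge1,\ j\ne l).
\end{gathered}\tag{14}
$$

Consequently, for $j\ge1$,

$$
\dot f_0=-K_{00}r_0+O(\alpha Z),\qquad\dot f_j=-K_{jj}r_j+O\big(\omega_j(\alpha\|r_0\|+\delta_1Z)\big),\qquad\|\dot f_j\|\le C\omega_jZ .\tag{15}
$$

No upper bound on $K_{00}$ is used, so all constants are independent of $\gamma$.

### C.3 Relaxation of the low degrees

For a non-quadratic loss, $r_j$ depends on the faster components $f_l$ with $l<j$. We remove this dependence by minimizing over them.

For $0\le j\le k$, let $p_j$ minimize $\mathcal R$ over $f+V_{<j}$, where $V_{<j}=\bigoplus_{l<j}V_l$. Thus $p_0=f$, and $r(p_j)\perp V_{<j}$. By the implicit function theorem, $\mathcal R(p_j)$ is a $C^1$ function of $f$ with gradient $r(p_j)$. For $j<k$, put

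$$
\tilde r_j=\Pi_j\,r(p_j),\qquad e_j=\big(\mathcal R(p_j)-\mathcal R(p_{j+1})\big)^{1/2}.
$$

**Lemma C.1.** *For $0\le j<k$, the quantities $e_j$, $\|\tilde r_j\|$ and $\|r(p_j)-r(p_{j+1})\|$ agree up to constant factors. Moreover $\tilde r_0=r_0$, and*

$$
\omega_j\|r_j-\tilde r_j\|\le C\alpha(\|r_0\|+Z)\qquad(1\le j<k).\tag{16}
$$

*Proof.* The vector $D=p_j-p_{j+1}$ lies in $V_{<j+1}$, which is orthogonal to $r(p_{j+1})$. So $e_j$ is comparable to $\|D\|$. We also have

$$
c\|D\|^2\le\langle r(p_j)-r(p_{j+1}),D\rangle=\langle\tilde r_j,D\rangle,\qquad\|\tilde r_j\|\le\|r(p_j)-r(p_{j+1})\|\le C\|D\| .
$$

This proves the first claim.

In the same way, $c\|f-p_j\|^2\le\langle r,f-p_j\rangle$, so $\|f-p_j\|\le C\sum_{l<j}\|r_l\|$. For $j\ge2$ this gives (16), because $\omega_j\le\alpha$ and $\omega_j\le\alpha\omega_l$ for $1\le l<j$.

For $j=1$, write $f=f_0+f_+$ and $p_1=f+g$ with $g\in V_0$. Then $\|f_+\|\le C\alpha$ and $\|g\|\le C\|r_0\|$. Since $\mathsf{Step}(S)\ge2$, identity (2) gives

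$$
r_1-\tilde r_1=\Pi_1\big[r(f_0+f_+)-r(f_0+g+f_+)-r(f_0)+r(f_0+g)\big].
$$

This mixed second difference is $O(\|f_+\|\,\|g\|)=O(\alpha\|r_0\|)$. ∎

**Lemma C.2.** *For $t\le\bar T$,*

$$
\int_0^tZ\le C\alpha\,(\delta+\alpha^{k-2}t),\qquad\int_0^t\|r_0\|\le C(\delta+\alpha^{k-1}t).\tag{17}
$$

*Proof.* The vector $r(p_j)-r(p_{j+1})$ has no component below degree $j$, and its component of degree $j$ is $\tilde r_j$. By Lemma C.1 and (15),

$$
\tfrac{\mathrm d}{\mathrm dt}e_j^2=\langle r(p_j)-r(p_{j+1}),\dot f\rangle\le\langle\tilde r_j,\dot f_j\rangle+C\|\tilde r_j\|\,\omega_{j+1}Z .
$$

The equality also shows that $|\frac{\mathrm d}{\mathrm dt}e_j^2|\le Ce_j\|\dot f\|$, so $e_j$ is locally Lipschitz in time. Substitute (15), and use (14), (16) and $\alpha\le\delta_1$. After dividing by $2e_j$, we get for almost every time

$$
\dot e_0\le-c\,\Gamma\|r_0\|+CZ,\qquad\frac{\dot e_j}{\omega_j}\le-c\,\omega_j\|\tilde r_j\|+C(\alpha\|r_0\|+\delta_1Z)\quad(1\le j<k).\tag{18}
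$$

On the set where $e_j=0$, we have $\tilde r_j=0$ and $\dot e_j=0$ almost everywhere, so (18) holds there as well.

Now consider time $0$. We have $f^0\in V_0$, and $r(f_S)\perp V_{<k}$ by the definition of $k$. Hence $p_1=\dots=p_k=f_S$, and

$$
e_0(0)\le C\delta\Gamma,\qquad e_1(0)=\dots=e_{k-1}(0)=0 .
$$

Integrate (18), using $e_j\ge0$, $\Gamma\ge1$ and (16). This gives

$$
\int_0^t\|r_0\|\le C\delta+C\int_0^tZ,\qquad\int_0^t\omega_j\|r_j\|\le C\alpha\int_0^t\|r_0\|+C\delta_1\int_0^tZ\quad(1\le j<k).
$$

The degrees $j\ge k$ contribute at most $C\alpha^{k-1}$ to $Z$. Summing over all degrees,

$$
\int_0^tZ\le C\alpha\delta+C(\alpha+\delta_1)\int_0^tZ+C\alpha^{k-1}t .
$$

For small $\delta_1$, the middle term can be absorbed on the left. Both bounds follow. ∎

### C.4 The exit time

**Upper bound.** Let $g=\Pi_k\,r(f_S)\ne0$. Strong convexity on $V_0$ and (13) give

$$
\|f_0-f_S\|\le C\|\Pi_0r(f_0)\|\le C(\|r_0\|+\alpha).
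$$

Hence $\|r_k-g\|\le C(\|r_0\|+\alpha)$. Since $k\ge\mathsf{Step}(S)\ge2$, we have $\omega_k\le\alpha$. By (14) and (15), for large $d$,

$$
\tfrac{\mathrm d}{\mathrm dt}\langle g,f_k\rangle\le-c\,\omega_k^2+C\omega_k(\alpha\|r_0\|+\delta_1Z).
$$

Integrate, and use (17) together with $\|f_k\|\le C\alpha^k$. For $t\le\bar T$ we obtain

$$
\big(c-C(\alpha+\delta_1)\big)\,\alpha^{2k-2}\,t\le C\alpha^k .
$$

For small $\delta_1$, this gives $\bar T\le C\alpha^{2-k}$.

**Lower bound and risk.** By (13) and (17), we now have $|\xi-\xi^0|\le C(\delta+\alpha)\le\delta_1/2$ on $[0,\bar T]$, once $\delta$ is small compared with $\delta_1$. So the exit occurs through $v$, and $\bar T=T_*$. Therefore

$$
\delta_1\alpha\le C\int_0^{T_*}Z\le C\alpha\,(\delta+\alpha^{k-2}T_*),
$$

which gives $T_*\ge c\,\alpha^{2-k}$. Finally, convexity, $r(f_S)\perp V_{<k}$ and (13) yield

$$
\mathcal R(f)\ge\mathcal R_S+\langle r(f_S),f-f_S\rangle\ge\mathcal R_S-C\alpha^k .\qquad∎
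$$

## Appendix D: Escape and Finite-Width SGD

### D.1 Proof of Proposition 7.2

Two operations preserve the risk and the initialization. One swaps the two coordinates of a pair. The other flips both coordinates of a pair and negates $a$ and $\mathsf c$. Hence $f^t$ is symmetric and odd in each pair, which forces $f^t=m_th$ for a scalar $m_t$. With $Q=\langle h,\sigma_*\rangle$, we have

$$
\dot\theta=\Lambda'(1-m_t)\nabla Q(\theta),\qquad m_t\|h\|^2=\int Q\,\mathrm d\rho_0 .
$$

The function $m\mapsto\mathcal R(mh)$ is strictly decreasing on $[0,1]$, and the risk never increases. So it suffices to show that $m_t$ reaches a positive constant by time $C\alpha^{2-k}$. While $m_t\le1/2$, each neuron follows the ascent flow $\theta'=\nabla Q$ at a speed factor of at least $\Lambda'(1/2)>0$. We analyze this ascent flow, along which $Q$ is nondecreasing.

Since $h$ is homogeneous of degree $k$, formula (10) gives, for $|a|\le B+1$,

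$$
n:=\langle v,\nabla_vQ\rangle=kQ+O(|v|^{k+2}),\qquad|\nabla_\xi Q|\le C|v|^k .
$$

Note that $n=\frac12(|v|^2)'$. At time $0$ we have $Q=a\,\sigma_\varsigma^{(k)}(b)\,h(v)+o(\alpha^k)$ in probability, where $h(v)$ is the polynomial in (1) evaluated at $v$. By A3 and the symmetry of $a$, there is $c_0>0$ such that a fraction at least $c_0$ of the neurons start with $Q\ge c_0|v|^k$ and $|v|\ge c_0\alpha$.

Follow one such neuron, and fix a small constant $\delta_2$. As long as $|v|\le\delta_2$, $|a|\le B+1$ and $Q\ge c_0|v|^k/2$, we have $n=kQ(1+O(|v|^2))>0$. Using $Q'\ge|\nabla_vQ|^2\ge n^2/|v|^2$, we get

$$
\Big(\log\frac Q{|v|^k}\Big)'\ge\frac n{|v|^2}\Big(\frac nQ-k\Big)\ge-Cn,\qquad|a'|\le Cn .
$$

Since $\int n\le\delta_2^2/2$, the conditions on $a$ and $Q$ persist until $|v|=\delta_2$. Meanwhile $|v|'\ge c|v|^{k-1}$, so this takes time at most $C\alpha^{2-k}$. From then on, $Q\ge c_0\delta_2^k/2$. Every other neuron has $Q\ge-C\alpha^k$ throughout. Thus $m_t$ reaches a positive constant. ∎

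### D.2 Proof of Theorem 7.3

Following [GWB25], we split the linearized dynamics into a local Hessian and a positive semidefinite interaction. Lemma C.2 shows that the local Hessian has bounded integral over the whole plateau. In this subsection, constants may depend on $\gamma$.

Append the common coordinate $\mathsf c/\sqrt\gamma$ to every neuron, and add $\mathsf c$ to $\sigma_*$. Then all parameters have the same step size. Let $\bar\theta_i(t)$ solve (MF) from $\theta_i^0$, and put $\Delta_i^n=\theta_i^n-\bar\theta_i(n\eta)$. We use the norms $\|\Delta\|_2^2=\frac1M\sum_i|\Delta_i|^2$ and $\|\Delta\|_\infty=\max_i|\Delta_i|$. Let $A=k+2$, and stop SGD at the first $n$ with $\|\Delta^n\|_\infty>d^{-A}$.

**Concentration.** Let $W^n$ be the martingale part of the stopped updates. With probability at least $1-e^{-d}$,

$$
\sup_{t\le T_*}\max_x|f_{\bar\Theta(t)}(x)-f^t(x)|\le d^{-2A},\qquad\max_{n\le T_*/\eta}\|W^n\|_\infty\le d^{-2A}.\tag{19}
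$$

For the first bound, the difference is an average of $M$ bounded, centered i.i.d. terms, and is $O(\sqrt d)$-Lipschitz in $t$. Apply Hoeffding's inequality, with a union bound over the $2^d$ inputs and a polynomial grid of times. This suffices because $Md^{-4A}\ge d^2$.

For the second bound, each of the $M(d+3)$ coordinates of $W$ has increments at most $C\eta$. By the maximal form of Azuma's inequality, it ever exceeds $d^{-2A-1}$ in absolute value with probability at most $2\exp(-c\,d^{-4A-2}/(\eta T_*))\le2e^{-cd^2}$.

**Linearization.** The mean update of neuron $i$ is $-\eta\,\mathbb E[L_z'(f_\Theta(x))\nabla\sigma_*(x;\theta_i)]$. Expand it around $\bar\Theta(t)$, where $t=n\eta$. For $j\le3$, the $j$-th derivative of $\sigma_*$ in $\theta$ is $O(d^{j/2})$. By (19), replacing $f_{\bar\Theta}$ with $f^t$ and dropping the quadratic remainder costs $O(\eta\,d^{3/2-2A})$ before the stopping time. The linear term is $-\eta(H+J)\Delta$, where

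$$
(H\Delta)_i=\sum_U\widehat r(U)\,\nabla^2Q_U(\bar\theta_i)\Delta_i,\qquad
(J\Delta)_i=\mathbb E\Big[L_z''(f^t)\,\nabla\sigma_*(x;\bar\theta_i)\,\frac1M\sum_l\langle\nabla\sigma_*(x;\bar\theta_l),\Delta_l\rangle\Big].
$$

The time discretization of $\bar\theta_i$ adds an error $O(\eta^2)$ per step.

The operator $J$ is positive semidefinite and satisfies $\|J\Delta\|_\infty\le Cd\|\Delta\|_2$. Hence $I-\eta J$ does not increase $\|\cdot\|_2$.

The operator $H$ is block diagonal, with norm at most $CZ/\alpha$ by (11). The function $Z$ is $O(1)$-Lipschitz in time, so (17) gives

$$
\sum_{n<T_*/\eta}\eta\,\|H(n\eta)\|\le\frac C\alpha\int_0^{T_*}Z+o(1)\le C .\tag{20}
$$

**Closing the estimate.** Put $X^n=\Delta^n-W^n$. Then $X^0=0$, and

$$
X^{n+1}=(I-\eta J-\eta H)X^n+O(\eta\,d^{2-2A}),
$$

with the error measured in $\|\cdot\|_\infty$. Grönwall's inequality and (20) give $\|X^n\|_2\le CT_*\,d^{2-2A}$.

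Apply Grönwall's inequality again in $\|\cdot\|_\infty$, now treating $JX^n$ as an error term. This gives

$$
\|X^n\|_\infty\le CT_*^2\,d^{3-2A}\le C\,d^{-k-3}.
$$

Thus $\|\Delta^n\|_\infty<d^{-A}$ up to and including the stopping time, so the process is not stopped by step $T_*/\eta$. By (19), $\max_x|f_{\Theta^n}(x)-f^{n\eta}(x)|\le d^{-k}$. The risk bound now follows from Theorem 7.1. ∎
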